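# Exponential Backlog for Uncoded Broadcast in Wireless Networks with Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the backlog needed to broadcast uncoded packets in a static wireless network whose schedules may contain collisions, so that a transmission may reach only some neighbors. Links are bidirectional, and each of the $n$ nodes has an integer capacity of at most $n$ packets per slot. Let packets arrive at a fraction $\rho$ of the broadcast capacity. We show that the optimal mean backlog of a worst-case network is $2^{\Theta(n)}$ for fixed $\rho\in(1/2,1)$ and $2^{n^{1/2+o(1)}}$ for fixed $\rho\in(0,1/2)$. The largest fraction of capacity that can be guaranteed with polynomial backlog is $\Theta(1/\log n)$. The lower bounds use networks with two capacity values. They need no complexity assumption and hold even for policies that know all future arrivals. If collisions are forbidden, polynomial backlog suffices at every fixed fraction $\rho<1$ of the resulting capacity.

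**Keywords:** Broadcasting, Collisions, Throughput–Delay Tradeoff, Lower Bounds

## 1 Introduction and Related Work

A broadcast policy must deliver every packet arriving at a source to all nodes of a network. Its throughput is a limit over an infinite horizon. That limit is useful only if it can be approached with a reasonable number of packets in the system.

Sinha and Modiano [1] gave a throughput-optimal policy, UMW, for wireless networks with point-to-multipoint transmissions. On a fixed network, its queues are almost surely $O(\log t)$. Following Towsley and Twigg [2], they allow only *interference-free* schedules, in which every neighbor of a transmitter hears it. They note that schedules with collisions can be better, and that their policy extends to such schedules with more computation.

We show that this extension has a second cost, which no amount of computation removes. Once collisions are allowed, every uncoded policy may need exponential backlog to reach even a small constant fraction of capacity. This is consistent with the theorems of [1], but it limits the delay guarantees that any extension can have.

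With unit capacities, our model is the radio network model of Chlamtac and Kutten [3]. The closest earlier work is by Alon, Ghaffari, Haeupler and Khabbazian [4]. They show that the worst-case throughput in that model is $\Theta(1/\log n)$, and that coding can beat routing by a factor $\Omega(\log\log n)$. Their routing construction uses one message for every permutation of the senders, but they do not show that large batches are necessary. We compare each network with its own routing capacity and ask how large a batch must be.

Shah, Tse and Tsitsiklis [5] rule out low-delay scheduling for computationally efficient policies, under complexity assumptions. Gopala and El Gamal [6] derive throughput–delay tradeoffs for particular multicast schedulers over fading channels. We know of no earlier superpolynomial lower bound that holds for all uncoded broadcast policies in a static network.

Our results for uncoded broadcast with collisions are as follows.

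- At every fixed load $\rho\in(0,1)$, some networks with two capacity values force backlog $2^{\Omega(\sqrt n)}$. For $\rho>1/2$, some force backlog $2^{\Omega(n)}$.
- With capacities at most $n$, backlog $2^{O(\sqrt n\log n)}$ is always achievable at fixed $\rho<1/2$, and $2^{O(n)}$ at fixed $\rho<1$. The worst-case exponent therefore jumps at exactly half the capacity.
- In the same class of networks, the threshold for a polynomial backlog guarantee is $\rho=\Theta(1/\log n)$.

The proofs borrow several ideas. Conflicts between local assignments come from Feige et al. [7]. We use expander codes [8] and the clustering of their approximate codewords, as in [9]. Charging a transmission inversely to the number of active senders comes from [4]. Our two counting steps adapt the lower bound for two-query locally decodable codes [10] and the path-extension method of Friedman and Pippenger [11].

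Section 2 gives the model and Section 3 states the lower bounds. Section 4 develops a virtual network, from which Section 5 builds the hard instances. Section 6 gives the matching policies, and Section 7 concludes. The longer auxiliary proofs are in the Appendix.

## 2 System Model and Problem Formulation

### 2.1 Network and Transmission Model

A network is a connected undirected graph $\mathcal G(V,E)$ with $n\ge2$ nodes, a source $\mathtt r$, and integer capacities $1\le c_v\le n$. In each slot, any set of nodes may transmit. A transmitting node $v$ sends at most $c_v$ packets that it already holds, without coding. A node $w$ *hears* $v$, and receives these packets, exactly when $w$ is silent and $v$ is its only transmitting neighbor. Silencing a node never destroys a reception from another node.

### 2.2 Policies and Backlog

The numbers of arrivals at $\mathtt r$ in successive slots are i.i.d., at most $n$, and have mean $\lambda$. A policy may be centralized and randomized, and may know future arrivals. It is *online* if it does not use them.

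Let $Q(t)$ count the packets that arrived before slot $t$ and are not yet held by every node. The *mean backlog* is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q(t).$$

### 2.3 Broadcast Capacity

Let $M(T)$ be the largest number of packets, initially at the source, that can be broadcast in $T$ slots. The broadcast capacity is
$$\lambda^*=\sup_T M(T)/T .$$
No policy has a higher throughput, and repeating a finite schedule supports any lower rate. Transmitting along a spanning tree, one node at a time, gives $\lambda^*\ge1/n$. Also $\lambda^*\le c_{\mathtt r}\le n$.

For $\rho\in(0,1)$, let $B_n(\rho)$ be the supremum, over $n$-node networks and arrival laws with $\lambda=\rho\lambda^*$, of the infimum of the mean backlog over all policies.

## 3 Lower Bounds

> **Theorem 1.**
> **(a)** There is an absolute constant $C$ such that, for all $\rho\in(0,1)$ and $n\ge2^{2C/\rho}$,
> $$\log_2B_n(\rho)\ge2^{-C/\rho}\sqrt n .$$
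> **(b)** For every $\rho\in(1/2,1)$ there is $c>0$ such that $\log_2B_n(\rho)\ge cn$ for all large $n$.

In the networks we construct, every node is within three hops of the source. The capacities are $1$ and one other value, which depends only on $\rho$. The bounds hold for every arrival law of mean $\rho\lambda^*$.

The next lemma reduces both parts to finite-horizon statements.

> **Lemma 1.** For every $T$, every policy has mean backlog at least $\lambda T-M(T)$.

*Proof.* Consider the packets that both arrive and are broadcast during slots $t,\dots,t+T-1$. Delete all other packets from the transmissions. This leaves a valid $T$-slot schedule, so there are at most $M(T)$ such packets. Hence $\mathbb E\,Q(t+T)\ge\lambda T-M(T)$ for every $t$. ∎

## 4 A Virtual Single-Hop Network

### 4.1 Senders, Settings and Ports

We first pass to a model in which interference can be designed freely.

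> **Definition 1 (Virtual network).** Each *sender* $g$ has a positive integer *width* $K_g$, its own finite set $U_g$ of *settings*, and its own nonempty set of *receivers*. Each receiver has between $1$ and $L$ *ports*. A port is a subset of $\bigcup_gU_g$.
>
> A *configuration* chooses at most one setting for each sender. A sender with a chosen setting is *active*. A receiver of $g$ *hears* if $g$ is active and some port of that receiver contains no chosen setting.

A *virtual schedule* for $M$ packets specifies a configuration in each of $T$ slots, together with at most $K_g$ packets sent by each active sender $g$. A receiver of $g$ *misses* a packet if it hears in none of the slots in which $g$ sends that packet.

> **Lemma 2 (Physical realization).** Consider a virtual network with $S$ settings and receivers in total and maximum width $\bar K$. Let $0<\eta\le1$ and $n\ge4SL\bar K/\eta$. There is an $n$-node network, with capacities $1$ and $\lceil3L\bar K/\eta\rceil$, such that:
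>
> **(a)** A virtual schedule for $M$ packets in $T$ slots with no misses implies $\lambda^*\ge M/((1+\eta)T)$.
>
> **(b)** For every $T$, there is a virtual schedule for $M(T)$ packets in $T$ slots in which each receiver misses at most $LT$ packets. A receiver whose only port is empty misses none.

The proof is in Appendix A.1. We will take the widths much larger than $L$, which makes the misses in (b) negligible.

### 4.2 An Equality Test Between Slots

We next design receivers that force a packet to be sent in two slots whose global states match.

Fix an integer $k\ge1$ and a positive multiple $d$ of $8$. Our virtual networks have $d$ distinguished senders, called *readers*. Reader $g$ has a set of *views*, including a view $\mathrm{view}_g(z)$ for each $z\in\mathbb F_2^d$. Many vectors $z$ share a view. Each setting of a reader specifies one of its views.

A setting of any sender may also be *labelled*. A label consists of an arbitrary *tag*, a *mode* in $\mathbb F_2^d$, and a *shift* in $\mathbb F_2^d$. We use three terms for configurations.

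- A configuration is *coherent* if all its labelled settings have the same mode.
- It is *honest for $z$* if it is coherent and every active reader $g$ uses $\mathrm{view}_g(z)$.
- Its *cost* is $d/a$, where $a$ is the number of active readers. The cost is infinite if $a=0$.

> **Lemma 3 (Equality test).** One can choose at most $2^{O(k)}$ views per reader, and assign a *state* in $\mathbb F_2^d$ to every configuration, so that the following holds. The numbers $L=2^{O(k)}$ and $\beta=2^{-O(k)}$ depend only on $k$.
>
> Let $g$ be a sender with at most $2^{4d}$ settings, all labelled. Let $U',U''\subseteq U_g$ be disjoint. There is a nonempty family of at most $2^{O(k)}d$ receivers of $g$, with at most $L$ ports each, which hear only when $g$ uses a setting in $U'\cup U''$. The family has two properties.
>
> **(a)** Suppose two configurations are honest for $z'$ and $z''$, use settings $u'\in U'$ and $u''\in U''$ respectively, and satisfy
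> $$\mathrm{tag}(u')=\mathrm{tag}(u''),\qquad z'+\mathrm{shift}(u')=z''+\mathrm{shift}(u''). \tag{1}$$
> Then every receiver in the family hears in at least one of them.
>
> **(b)** Take a list of configurations in which $g$ is active, of total cost at most $k$. Suppose the fraction of the family that hears in none of them is less than $\beta$. Then two of them are coherent, use settings $u'\in U'$ and $u''\in U''$, and have states $z',z''$ satisfying (1).

The proof is in Appendix A.3. We call this family the *test* for $(U',U'')$.

A packet is *lost* for a test if at least a $\beta$ fraction of the test's receivers miss it. In the schedule of Lemma 2(b), double counting shows that
$$\text{at most } LT/\beta \text{ packets are lost for each test.} \tag{2}$$

## 5 The Hard Networks

### 5.1 Arbitrary Load

The first construction forces the states of an efficient schedule to span many edges of a hypercube.

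*Proof of Theorem 1(a).* Put $k=\lceil24/\rho\rceil$ and $K=\lceil kL/\beta\rceil$. The only senders are the $d$ readers, each of width $K$. A setting of reader $g$ is a view together with a bit $i$. It has tag $0$, mode $0$ and shift $ie_g$, where $e_g$ is the $g$-th unit vector. The receivers of $g$ form one test, with $U'$ and $U''$ the settings of bit $0$ and bit $1$. Apply Lemma 2 with $\eta=1/2$.

**Capacity.** Take $2^{d-1}K$ packets and one slot for each $z\in\mathbb F_2^d$. Reader $g$ divides the packets into bundles of size $K$, indexed by the vectors whose $g$-th coordinate is zero. In slot $z$ it uses $(\mathrm{view}_g(z),z_g)$ and sends bundle $z+z_ge_g$.

Each bundle is sent in two slots satisfying (1), so nothing is missed. Lemma 2(a) gives $\lambda^*\ge K/3$.

**Short schedules.** Take the virtual schedule of Lemma 2(b). For each packet $\pi$ and reader $g$, charge the pair $(\pi,g)$ the total cost of the slots in which $g$ sends $\pi$. A slot with $a\ge1$ active readers contributes at most $aK\cdot d/a=Kd$ to these charges. Hence at most $KdT/k$ pairs have charge greater than $k$. By (2), there are at most $KdT/k$ pairs in which $\pi$ is lost for the test of $g$.

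For each remaining pair, Lemma 3(b) gives two slots in which $g$ sends $\pi$ and whose states differ by $e_g$. Let $\nu(z)$ count the slots with state $z$. The number of remaining pairs is then at most $K\Sigma$, where
$$\Sigma=\sum_g\ \sum_{z:\,z_g=0}\min\{\nu(z),\nu(z+e_g)\}.$$

We bound $\Sigma$ by the entropy argument used in [10]. Let $Z$ be the state of a uniformly random slot. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so
$$\log_2T\ge H(Z)\ge\sum_gH\big(Z_g\mid(Z_h)_{h\ne g}\big)\ge\frac{2\Sigma}{T}.$$
There are $dM(T)$ pairs in total. Therefore
$$M(T)\le KT\left(\frac2k+\frac{\log_2T}{2d}\right). \tag{3}$$

**Backlog and size.** Take $T=2^{\lfloor\rho d/6\rfloor}$. Then (3) gives $M(T)\le\rho KT/6$, while $\lambda T\ge\rho KT/3$. By Lemma 1, the mean backlog is at least
$$\rho KT/6\ge4T\ge2^{\rho d/6}.$$

Lemma 2 applies whenever $n\ge Ad^2$, for some $A=2^{O(1/\rho)}$. If $n\ge64A$, the largest admissible multiple $d$ of $8$ is at least $\frac12\sqrt{n/A}$. The claim follows for a large enough absolute constant $C$. ∎

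### 5.2 Load Above One Half

The first network has order $d^2$ nodes because it contains $d$ tests. To obtain a linear exponent, we use a constant number of tests. We replace the hypercube by a bounded-degree graph built from the following partitions.

> **Lemma 4 (Expanding partitions).** For integers $D\ge3$ and $q\ge2$ there is $\alpha(D,q)\in(0,1/2]$ with the following property. Whenever $q$ divides $s$, an $s$-element set has $D$ partitions into blocks of size $q$ such that every subset $Y$ with $|Y|\le\alpha(D,q)s$ meets at least $(D-2)|Y|$ blocks.

Blocks of different partitions are always regarded as distinct.

> **Lemma 5.** Take $D$ partitions of a set $\Gamma$ such that every $Y\subseteq\Gamma$ with $|Y|\le2\sigma$ meets at least $(D-2)|Y|$ blocks, where $\sigma\ge1$ is an integer. Let $\mathcal H$ be a nonempty finite multigraph with edge colours in $[D]$, in which every vertex meets at least $20$ colours. Let each vertex $t$ carry $\gamma_t\in\Gamma$ and $z_t\in\mathbb F_2^{[D]\times\Gamma}$. Suppose that, for every edge $tt'$ of colour $h$,
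> $$\gamma_t\ne\gamma_{t'}\text{ lie in one block of partition }h,\qquad z_t+z_{t'}=e_{h,\gamma_t}+e_{h,\gamma_{t'}}. \tag{4}$$
> Then $\mathcal H$ has at least $2^\sigma$ vertices.

These lemmas are proved in Appendices A.2 and A.4.

*Proof of Theorem 1(b).* Write $\rho=1/2+3\varepsilon$, and set
$$\ell=\Big\lceil\frac2\varepsilon\Big\rceil,\quad k=\Big\lceil\frac{2\ell}\varepsilon\Big\rceil,\quad m=\Big\lceil\frac4\varepsilon\Big\rceil,\quad D=\Big\lceil\frac{320m}\varepsilon\Big\rceil,\quad K=\Big\lceil\frac{8m^2L}{\varepsilon\beta}\Big\rceil .$$
All of these depend only on $\rho$.

Let $s$ be a large multiple of $8m$, let $\Gamma$ be an $s$-element set, and put $d=Ds$. Index the coordinates of $\mathbb F_2^d$ by $[D]\times\Gamma$. Fix any injection of $\Gamma$ into $\mathbb F_2^d$, so that its elements can serve as modes. Take the partitions of $\Gamma$ given by Lemma 4 with $q=m$, and put $\sigma=\lfloor\alpha(D,m)s/2\rfloor$. Number the elements of each block $1,\dots,m$.

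There are two kinds of senders.

- Each of the $d$ readers has width $K$. Its settings are its views, unlabelled. It has one receiver, whose only port is empty.
- Each *heavy* sender $h\in[D]$ has width $mK$ and one setting for every $\gamma\in\Gamma$. This setting has mode $\gamma$ and shift $e_{h,\gamma}$. Its tag is the block of partition $h$ containing $\gamma$, and its *position* is the number of $\gamma$ in that block. For every two positions, $h$ has a test comparing the settings in those positions.

Apply Lemma 2 with $\eta=\varepsilon$. There are $O_\rho(s)$ settings and receivers, so we may take $s=\Omega_\rho(n)$.

**Capacity.** Take $Ks2^d$ packets and one slot for every pair $(\gamma,z)$. In that slot, reader $g$ uses $\mathrm{view}_g(z)$ and sends its next $K$ packets.

Heavy sender $h$ divides the packets into bundles of size $mK$, indexed by a block of partition $h$ and a vector in $\mathbb F_2^d$. In slot $(\gamma,z)$ it uses setting $\gamma$ and sends the bundle indexed by its tag and $z+e_{h,\gamma}$. Each bundle is sent once from each position, and every two of these slots satisfy (1). Nothing is missed, so
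$$\lambda=\rho\lambda^*\ge\frac{\rho K}{1+\varepsilon}\ge\Big(\frac12+2\varepsilon\Big)K. \tag{5}$$

**Short schedules.** Suppose that $M=M(T)\ge(1/2+\varepsilon)KT$. We show that $T\ge2^\sigma$.

Take the virtual schedule of Lemma 2(b). Every reader sends every packet. Hence $M\le KT$, and every reader is active in at least $(1/2+\varepsilon)T$ slots. Call a slot *dense* if it has at least $\varepsilon d$ active readers. By averaging, at least $T/2$ slots are dense.

Fix a heavy sender $h$. Call a pair $(\pi,i)$ *good* if $h$ sends packet $\pi$ from position $i$ at most $\ell$ times, possibly never, and only in dense slots. At most $mKT/2$ pairs fail because of a slot that is not dense. At most $mKT/\ell$ fail because of too many transmissions. Thus at least $\varepsilon mKT/2$ of the $mM$ pairs are good. The number of packets with two or more good positions is therefore at least
$$\frac{\varepsilon mKT/2-M}{m}\ge\frac{\varepsilon KT}4 .$$
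By (2), at most $m^2LT/\beta\le\varepsilon KT/8$ of them are lost for some test of $h$.

Take any of the other packets, of which there are at least $\varepsilon KT/8$, and two of its good positions. The slots in which $h$ sends it from these positions cost at most $2\ell/\varepsilon\le k$ in total. The corresponding test hears no other position. Lemma 3(b) therefore gives two coherent slots whose modes and states satisfy (4). Join them by an edge of colour $h$.

Each slot meets at most $mK$ edges of colour $h$. These edges thus contain a matching of size at least $\varepsilon T/(16m)$. The union of the $D$ matchings has at least $20T$ edges on at most $T$ slots. Repeatedly deleting vertices of degree less than $20$ leaves a nonempty multigraph. Every slot in it has a single mode, by coherence, and meets at least $20$ colours. Lemma 5 gives $T\ge2^\sigma$.

**Backlog.** For $T=2^\sigma-1$ we must therefore have $M(T)<(1/2+\varepsilon)KT$. By (5) and Lemma 1, the mean backlog is at least $\varepsilon KT=2^{\Omega_\rho(n)}$. ∎

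## 6 Matching Broadcast Policies

Let $H_n=1+\frac12+\dots+\frac1n$.

> **Theorem 2.** Every $n$-node network with $\lambda=\rho\lambda^*$ has an online policy whose mean backlog is at most
>
> **(a)** $2^{O(n)}$, for fixed $\rho<1$;
>
> **(b)** $2^{O(\sqrt n\log n)}$, for fixed $\rho<1/2$;
>
> **(c)** $n^{O(1)}$, for $\rho\le1/(16H_n)$.

All three parts limit the number of different ways in which a transmission is received. We use the following terms.

- A *cell* is a pair $(v,R)$, where $R$ is a set of neighbors of $v$.
- A *pattern* is a set of cells with distinct transmitters such that, when exactly these nodes transmit, all of $R$ hears $v$ for each cell $(v,R)$.
- A *route* is a sequence of fewer than $n$ distinct cells whose sets cover $V\setminus\{\mathtt r\}$. Each transmitter is $\mathtt r$ or belongs to an earlier set.
- A *plan of rate $\mu$* is a distribution on patterns, together with nonnegative route weights of total $\mu$. The *service rate* of a cell $(v,R)$ is $c_v$ times the probability that the pattern contains it. The routes using a cell must have total weight at most its service rate.

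A schedule for $M$ packets in $T$ slots gives a plan of rate $M/T$. Choose a slot uniformly at random for the pattern. For each packet, list in time order the cells that bring it to a new node, and give this route weight $1/T$.

> **Lemma 6.** If a plan of rate $\mu>\lambda$ uses $N$ distinct cells, then some online policy has mean backlog polynomial in $n$, $N$ and $\lceil1/(\mu-\lambda)\rceil$.

The proof is in Appendix A.5. Interference-free schedules need only $n$ cells, one for each full neighborhood. In that model, Lemma 6 gives polynomial backlog at every fixed fraction $\rho<1$ of the interference-free capacity.

For part (c) we use the following result.

> **Theorem 3 (Friggstad, Könemann and Shadravan [12, Theorem 1]).** Consider a digraph with nonnegative arc costs, a root, and at most $n$ terminals. Suppose that no arc joins two of the remaining vertices. Let $x\ge0$ put total value at least $1$ on the arcs entering each vertex set that contains a terminal but not the root. Then some arborescence from the root reaches all terminals and costs at most $2H_n$ times the cost of $x$.

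*Proof of Theorem 2.* **(a)** There are at most $n2^n$ cells. Apply Lemma 6 to a plan of rate at least $(1+\rho)\lambda^*/2$, using $\lambda^*\ge1/n$.

**(b)** Take a schedule of rate at least $(\rho+1/2)\lambda^*$. In each slot, call a transmitter *large* if more than $\sqrt n$ nodes hear it. A node hears at most one transmitter, so at most $\sqrt n$ transmitters are large.

Split each slot into two. In the first, only the large transmitters send. Their cells can only grow, and the new cells are determined by the set of large transmitters. In the second, the other transmitters send and keep their old cells, each of size at most $\sqrt n$.

The rate is halved, so it still exceeds $\lambda$ by at least $(1/2-\rho)/(2n)$. At most $2n(n+1)^{\sqrt n}$ cells occur. Apply Lemma 6.

**(c)** Take a plan of rate $\mu\ge\lambda^*/2\ge1/(2n)$. Say that $(v,R)$ *enters* a nonempty set $Y\subseteq V\setminus\{\mathtt r\}$ if $v\notin Y$ and $R\cap Y\ne\emptyset$. Every route has a cell entering $Y$. Hence the total capacity of the cells entering $Y$ in a random pattern has mean at least $\mu$. This total lies in $[0,n^2]$.

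Sample $16n^4$ patterns independently. By the Chernoff bound, the sample average for a given $Y$ is below $\mu/2$ with probability at most $e^{-n}$. Fix a sample for which this happens for no $Y$. It contains at most $16n^5$ cells. Let $y$ be their service rates under the uniform distribution on the sample.

Give these cells arbitrary costs $w\ge0$. Form a digraph with root $\mathtt r$, terminals $V\setminus\{\mathtt r\}$, and one further vertex for each cell $e=(v,R)$. Add an arc from $v$ to $e$ of cost $w_e$, and arcs of cost zero from $e$ to the nodes of $R$. Put $x=2y_e/\mu$ on all arcs at $e$.

Consider a vertex set that excludes the root and meets $V$ in $Y\neq\emptyset$. Each cell entering $Y$ contributes an arc entering that set, whether or not the cell's own vertex belongs to it. So $x$ is feasible. By Theorem 3, some route costs at most $(4H_n/\mu)\sum_ew_ey_e$.

By linear programming duality, the maximum weight of routes that fits within $y$ equals the minimum of $\sum_ew_ey_e$ over costs under which every route costs at least $1$. This value is therefore at least $\mu/(4H_n)\ge\lambda^*/(8H_n)$. It exceeds $\lambda$ by at least $1/(16nH_n)$, and Lemma 6 applies. ∎

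Combining Theorems 1 and 2 gives the main result.

> **Theorem 4.** As $n\to\infty$,
> $$B_n(\rho)=\begin{cases}2^{n^{1/2+o(1)}}&\text{for fixed }0<\rho<1/2,\\[2pt]2^{\Theta(n)}&\text{for fixed }1/2<\rho<1.\end{cases}$$
> Moreover, $B_n(\rho)\le n^{O(1)}$ for $\rho\le1/(16H_n)$, whereas $B_n(\rho)\ge2^{n^{1/4}}$ for $4C/\log_2n\le\rho<1$.

## 7 Conclusion

The interference-free assumption of [1] is what allows a polynomial backlog guarantee near capacity. Without it, uncoded broadcast can be guaranteed only a $\Theta(1/\log n)$ fraction of capacity at polynomial backlog. At constant loads, the worst-case exponent changes from $n^{1/2+o(1)}$ to $\Theta(n)$ at load $1/2$.

Our bounds are asymptotic, and their constants are large. The hard networks use two capacity values and have no geometric structure. We do not know whether similar bounds hold with unit capacities or in unit disk graphs. The behavior at exactly $\rho=1/2$, and the factor $\log n$ in the exponent below that load, also remain open.

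## Appendix

### A.1 Proof of Lemma 2

Put $\bar c=\lceil3L\bar K/\eta\rceil$. The network has a source $\mathtt r$ and the following nodes.

- For each setting $u\in U_g$, there are *copies* $u^1,\dots,u^{K_g}$, all adjacent to $\mathtt r$.
- Each receiver $j$ is a node.
- For each port $Z$ of a receiver $j$ of $g$, there are *relays* $(j,Z,i)$ with $1\le i\le K_g$. Relay $(j,Z,i)$ is adjacent to $j$, to $u^i$ for every $u\in U_g$, and to all copies of every setting in $Z$.

This uses at most $3SL\bar K$ nodes. Attach leaves to $\mathtt r$ to reach exactly $n$ nodes. Copies have capacity $1$, and all other nodes have capacity $\bar c\le n$.

**(a)** We broadcast $\bar cM$ packets in four phases.

1. The source transmits alone for $M$ slots.
2. The virtual schedule is run $\bar c$ times, on disjoint sets of packets. In each slot, the copies of the chosen settings send the scheduled packets, one per copy. If a port contains no chosen setting, its relays together receive everything that their sender sends.
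3. The relays of each receiver take turns forwarding their packets. Different receivers are served in parallel. A relay holds at most $\bar cT$ packets, so this takes at most $L\bar KT$ slots.
4. All receivers transmit for $M$ slots, giving every packet to their relays.

Since $M\le\bar KT$, the total time is at most $\bar cT+3L\bar KT\le(1+\eta)\bar cT$.

**(b)** Take a physical schedule for $M(T)$ packets. In each slot, make $g$ active if some copy of one of its settings transmits, and choose any such setting. For each $i$ such that exactly one node of $\{u^i:u\in U_g\}$ transmits, let $g$ send that node's packet. This is a virtual schedule.

Fix a receiver $j$ of $g$. Every packet must enter the set consisting of $j$ and its relays. It does so when some relay $(j,Z,i)$ hears a copy. There are two cases.

If no copy of a setting in $Z$ transmits, then $j$ hears in the virtual schedule. The copy that was heard is the only transmitting $u^i$ with $u\in U_g$. So $g$ sends the packet, and $j$ does not miss it.

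Otherwise, some copy of a setting in $Z$ transmits. It is adjacent to all the relays $(j,Z,\cdot)$, so they can receive only its single packet. This case accounts for at most one packet per port per slot. It never occurs for an empty port. ∎

### A.2 Proof of Lemma 4

Choose the partitions independently and uniformly. Fix $Y$ of size $y\le s/2$, and reveal the places of its elements one at a time in each partition. Call a placement a *repeat* if its block already contains an element of $Y$. Given the past, a repeat has probability at most $qy/(s-y)\le2qy/s$.

The set $Y$ fails only if at least $2y$ of its $Dy$ placements are repeats. The probability that some set of size $y$ fails is at most
$$\Big(\frac{es}y\Big)^y2^{Dy}\Big(\frac{2qy}s\Big)^{2y}=\Big(2^{D+2}eq^2\,\frac ys\Big)^y .$$
With $\alpha(D,q)=1/(3e\,2^{D+2}q^2)$, this is at most $3^{-y}$ for $y\le\alpha(D,q)s$. These bounds sum to less than $1$. ∎

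### A.3 Proof of Lemma 3

**Step 1: a code and a decoder.** Put $P=2d$, $\alpha=\alpha(8,16)$ and $\theta=\alpha/40$. Apply Lemma 4 to $P$ binary variables, with $D=8$ and $q=16$. Each of the $d$ blocks is a *check*, satisfied when its variables sum to zero.

Consider a word of weight $y\le\alpha P$. Its support has $8y$ incidences with checks and meets at least $6y$ checks. So at least $4y$ checks contain exactly one of its ones, and
$$\text{a word of weight }y\le\alpha P\text{ violates at least }4y\text{ checks.} \tag{6}$$
The words satisfying all checks form a space of dimension at least $d$. Fix an injective linear map $\mathrm{Enc}$ from $\mathbb F_2^d$ into this space. By (6), distinct encodings differ in more than $\alpha P$ places.

Call a word *nearly valid* if it violates at most $\alpha P$ checks. Suppose two nearly valid words are within distance $\alpha P$. Their sum violates at most $2\alpha P$ checks, so by (6) they are within distance $\alpha P/2$. Being within distance $\alpha P$ is therefore an equivalence relation on nearly valid words.

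The group $\mathbb F_2^d$ acts freely on the equivalence classes by adding encodings. Choose a base class in each orbit. Let $\mathrm{Dec}(x)$ be the group element that takes the base class to the class of $x$. For nearly valid $x'$ and $x''$,
$$\mathrm{dist}\big(x'+\mathrm{Enc}(z),\,x''\big)\le\alpha P\ \Longrightarrow\ \mathrm{Dec}(x'')=\mathrm{Dec}(x')+z. \tag{7}$$

**Step 2: the readers.** Give each reader $b=\lceil2k/\theta\rceil$ independent uniformly random checks to read. A fixed set of $a$ readers avoids a fixed set of $a'$ checks with probability at most $e^{-aa'b/d}$. There are $4^d<e^{2d}$ pairs of sets. We can therefore fix the choices so that
$$\text{any }a\ge1\text{ readers leave at most }\frac{2d^2}{ab}=\frac Pb\cdot\frac da\text{ checks unread.} \tag{8}$$

A view of reader $g$ is an assignment to the variables of its checks that satisfies those checks. There are at most $2^{16b}$ views. Let $\mathrm{view}_g(z)$ be the restriction of $\mathrm{Enc}(z)$.

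**Step 3: claims and states.** Take two arrays $X_1,X_2$ of $P$ variables each, and let $X=X_1\cup X_2$. Thus $|X|=4d$. A reader's setting *claims* the values of its view on $X_1$. A labelled setting claims the values $\mathrm{Enc}(\mathrm{mode})$ on $X_2$. A labelled setting of a reader does both.

In a configuration, a variable is *free* if no value is claimed for it, and *contested* if both values are. The *word* $x\in\mathbb F_2^X$ of the configuration is zero on free and contested variables, and takes the claimed value elsewhere. The *state* is $\mathrm{Dec}(x|_{X_1})$ if $x|_{X_1}$ is nearly valid, and zero otherwise.

For $u\in U_g$, put
$$v(u)=\big(\mathrm{Enc}(\mathrm{shift}(u)),\ \mathrm{Enc}(\mathrm{mode}(u))\big)\in\mathbb F_2^X .$$
If $g$ uses $u$, the *signature* of the configuration is $x+v(u)$. Settings in $U'$ have *side* $0$, and those in $U''$ have side $1$. A configuration inherits the side and tag of the setting of $g$.

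**Step 4: a random receiver.** Put $p=\lceil\theta^{-1}\ln(4k^2)\rceil$, $L=2^p$ and $\beta=2^{-p-k-2}$. Choose a uniformly random tuple $I\in X^p$. Independently, choose a uniformly random function
$$\varphi:\{\text{tags of }g\}\times\mathbb F_2^p\to\{0,1\}.$$
The receiver has one port $Z_y$ for each assignment $y$ to the variables occurring in $I$. The port $Z_y$ consists of:

- all settings, of any sender, whose claims contradict $y$;
- all settings in $U_g\setminus(U'\cup U'')$;
- all $u\in U'\cup U''$ with $\varphi\big(\mathrm{tag}(u),(y+v(u))|_I\big)\ne\mathrm{side}(u)$.

Such a receiver hears only when $g$ uses a setting in $U'\cup U''$.

Every such receiver satisfies (a). In a configuration honest for $z$, all claims agree with $(\mathrm{Enc}(z),\mathrm{Enc}(\mathrm{mode}))$. Let $y$ be the restriction of this vector to $I$. The argument of $\varphi$ is then the tag together with $(\mathrm{Enc}(z+\mathrm{shift}),0)|_I$. By (1), this argument is the same for both configurations. The value of $\varphi$ equals one of the two sides, and the receiver hears in the configuration on that side.

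**Step 5: lists without a close pair.** Take a list of configurations in which $g$ is active, of total cost at most $k$. It has at most $k$ members. By (8), their numbers of unread checks sum to at most $Pk/b\le\theta P/2$.

Let $W$ be the set of variables that are free in some member. No variable of $X_2$ is free, because $g$ is active. A free variable of $X_1$ lies in $8$ unread checks, and each check has $16$ variables. Hence $|W|\le\theta P\le\theta|X|$.

Call a subset of $X$ *large* if it has at least $2\theta|X|=\alpha P/10$ elements. Call a configuration *clean* if its contested set is not large. A *close pair* consists of two clean configurations, with opposite sides and equal tags, whose signatures differ on a set that is not large.

Suppose the list has no close pair. We show that a random receiver hears in none of its members with probability at least $2\beta$. Define the *targets* to be:

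- the contested sets of the members that are not clean;
- for each two clean members with opposite sides and equal tags, the set on which their signatures differ.

There are at most $2k^2$ targets. Each is large, so it has at least $\theta|X|$ elements outside $W$. The tuple $I$ avoids $W$ with probability at least $2^{-p}$. Given this, it misses some target with probability at most $2k^2(1-\theta)^p\le1/2$.

Fix an $I$ that avoids $W$ and meets every target. In a member that is not clean, $I$ contains a contested variable. Every $y$ is then contradicted, so the receiver does not hear.

In a clean member with word $x$, every assignment other than $x|_I$ is contradicted. So the receiver can hear only if the member has a side, and $\varphi(\mathrm{tag},\mathrm{signature}|_I)$ equals that side. Clean members on opposite sides give different arguments to $\varphi$, because $I$ meets every target. Hence, with probability at least $2^{-k}$, the function $\varphi$ disagrees with the side of every clean member that has one. The overall probability is at least $2^{-p-1-k}=2\beta$.

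**Step 6: one family for all lists.** The event used in Step 5 is determined by $W$ and, for each member, its word, its contested set and the setting of $g$. The number of possibilities is at most
$$(k+1)\,2^{|X|}\,2^{3k|X|}\le2^{5k|X|}.$$
Sample $R=\lceil20k|X|/\beta\rceil$ receivers independently. For each possibility, the Chernoff bound shows that fewer than $\beta R$ of them satisfy the event with probability at most $e^{-\beta R/4}\le e^{-5k|X|}$. By a union bound, some family works for all lists. Fix it.

Under the hypothesis of (b), the list must now contain a close pair. Both of its members are coherent, since two different modes would contest more than $\alpha P$ variables.

A check that is read and has no contested variable is satisfied by the word of the configuration. So each of the two words violates at most $\theta P/2+8\alpha P/10\le\alpha P$ checks, and is nearly valid on $X_1$. The two signatures differ in fewer than $\alpha P$ places. Applying (7) with $z=\mathrm{shift}(u')+\mathrm{shift}(u'')$ gives (1). ∎

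### A.4 Proof of Lemma 5

We count walks from a fixed vertex, using the tight-set argument of [11]. An edge of colour $h$ *uses* the block of partition $h$ that contains the modes of its ends. We consider only walks whose edges use distinct blocks.

For such a walk, let $\mathcal B$ be the set of used blocks. Let $\delta(\gamma)$ count the steps that leave a vertex of mode $\gamma$. Write $\partial Y$ for the set of blocks meeting $Y\subseteq\Gamma$, and define
$$f(Y)=|\partial Y\setminus\mathcal B|-\sum_{\gamma\in Y}\big(D-3-\delta(\gamma)\big).$$
This function is submodular. Call the walk *safe* if, for it and for each of its prefixes, $f(Y)\ge0$ whenever $|Y|\le2\sigma$. The empty walk is safe.

**Each mode lies in few used blocks.** In a safe walk, $f(\{\gamma\})\ge0$ says that at most $3+\delta(\gamma)$ used blocks contain $\gamma$. Suppose the walk ends at mode $\gamma$. It has then entered $\gamma$ at least $\delta(\gamma)$ times. All its entries to $\gamma$ and departures from $\gamma$ use distinct blocks. Thus $2\delta(\gamma)\le3+\delta(\gamma)$, which gives $\delta(\gamma)\le3$.

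Applying this to prefixes shows that no mode is left more than $4$ times. Hence every mode lies in at most $7$ used blocks.

**A short safe walk has many safe extensions.** Take a safe walk of length $j<\sigma$ that ends at mode $\gamma$. Call $Y$ *tight* if $|Y|\le2\sigma$ and $f(Y)=0$. By expansion, $f(Y)\ge|Y|-j$ for $|Y|\le2\sigma$. So tight sets have fewer than $\sigma$ elements. By submodularity and safety, the union of two tight sets is tight.

Let $Y^*$ be the union of all tight sets that avoid $\gamma$. We have $f(Y^*)=0$ and $f(Y^*\cup\{\gamma\})\ge0$. Therefore at least $D-3-\delta(\gamma)\ge D-6$ of the $D$ blocks containing $\gamma$ lie outside $\mathcal B\cup\partial Y^*$.

A step through such a block keeps the walk safe. If $\gamma\in Y$, then $f(Y)$ is unchanged. If $\gamma\notin Y$, then $f(Y)$ drops by one only when the block meets $Y$, and in that case $Y$ was not tight.

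The current vertex meets at least $20$ colours. So at least $14$ safe extensions, through different blocks, are available. Safe walks of length $\sigma$ therefore realize at least $14^\sigma$ sequences of blocks.

**Few sequences have the same endpoint.** By (4), the sum of the initial and final vectors $z$ is a sum of $2\sigma$ unit vectors. These are distinct, since a pair $(h,\gamma)$ determines its block and no block is used twice. The endpoint thus determines the used blocks, and the two modes joined by each of them.

Starting from the known initial mode, we can recover the sequence of blocks with at most $7$ choices per step. So at most $7^\sigma$ sequences lead to any one endpoint. There are at least $14^\sigma/7^\sigma=2^\sigma$ endpoints. ∎

### A.5 Proof of Lemma 6

By Carathéodory's theorem in $\mathbb R^N$, we may assume that the plan uses at most $N+1$ patterns and at most $N+1$ routes. This changes neither the service rate nor the load of any cell.

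Fix an integer $F$. Form a frame in which a pattern of probability $p$ occurs $\lceil Fp\rceil$ times. The frame has at most $F+N+1$ slots. In each of the first $F$ frames, start $\lfloor Fw\rfloor$ packets on each route of weight $w$. Advance every packet by one cell per frame. The service constraints of the plan make this feasible.

We obtain a schedule for $M$ packets in $T$ slots, where
$$M\ge F(F\mu-N-1),\qquad T\le(F+n)(F+N+1).$$
Since $\lambda\le n$, we have $M-\lambda T\ge1$ for some $F$ that is polynomial in $n$, $N$ and $\lceil1/(\mu-\lambda)\rceil$.

Run this schedule repeatedly, each time on up to $M$ waiting packets. A node with nothing to send stays silent. Let $Y_i$ be the number of packets waiting when run $i$ begins, and let $A_i$ be the number that arrive during it. Then $Y_{i+1}=(Y_i-M)^++A_i$, with $M\le nT$ and $A_i\le nT$. Hence
$$\mathbb E\big[Y_{i+1}^2-Y_i^2\mid Y_i\big]\le2(nT)^2-2Y_i(M-\lambda T)\le2(nT)^2-2Y_i .$$
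Summing over $i$ shows that the long-run average of $\mathbb E\,Y_i$ is at most $(nT)^2$. During run $i$ the backlog is at most $Y_i+nT$. The mean backlog is therefore at most $(nT)^2+nT$. ∎
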